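# Uniformly Characteristic Kernels and Hilbert Space Embeddings of Discrepancy Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A characteristic kernel sends distinct probability measures to distinct points of a Hilbert space, but nearby points may represent measures that disagree badly on events of interest. Given a class $\mathcal C$ of events, we ask when a Hilbert space embedding can faithfully reflect the discrepancy $\gamma_{\mathcal C}(P,Q)=\sup_{A\in\mathcal C}|P(A)-Q(A)|$. The answer is given by the Littlestone dimension, the parameter that governs online learning.

First, if this dimension is finite and $\mathcal C$ has VC dimension $v$, then a single bounded kernel on $(v+1)$-tuples controls $\gamma_{\mathcal C}$, with Hölder exponent $1/(v+1)$ up to logarithms. In general neither fewer than $v$ points nor an exponent above $1/v$ is possible. Second, if the dimension is infinite, no kernel on tuples of any length controls $\gamma_{\mathcal C}$, and for VC classes no nonlinear embedding reproduces it. Third, if the dimension is finite, $\gamma_{\mathcal C}$ itself is bi-Hölder equivalent to a Hilbert space distance, with a universal exponent.

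## 1. Introduction

Two probability measures are often compared through an integral probability metric (Müller, 1997),
$$\gamma_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|.$$
When $\mathcal F$ consists of the indicators of a class $\mathcal C$ of events, we write $\gamma_{\mathcal C}$ and call it a *discrepancy*. Half-lines give the Kolmogorov distance, and the class of all events gives total variation. When $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space (RKHS), one obtains the distance $\gamma_k$ between kernel mean embeddings.

Sriperumbudur et al. (2010) gave checkable conditions under which $\gamma_k$ is a metric, that is, under which $k$ is *characteristic*. In their Section 4 they showed that this guarantee is weak: quite different distributions can have arbitrarily small $\gamma_k$. They also compared $\gamma_k$ with classical metrics, and proposed strengthening it by maximizing over a family of kernels.

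The comparison has since been developed for weak convergence (Simon-Gabriel et al., 2023), total variation (Steinwart and Ziegel, 2021), Wasserstein distances (Vayer and Gribonval, 2023) and classical function spaces (Schölpple and Steinwart, 2023). These results concern embeddings that are linear in the measure.

Here we start from an arbitrary class of events and ask whether *any* Hilbert space embedding is adequate for it. A *kernel of order $m$* on a set $M$ is a kernel $k(\mathbf x,\mathbf y)=\langle\phi(\mathbf x),\phi(\mathbf y)\rangle$ on $M^m$ with $\|\phi\|\le1$. It defines
$$\gamma_k(P,Q)=\Big\|\int\phi\,dP^m-\int\phi\,dQ^m\Big\|.$$
This is the usual kernel distance between the product measures. There are two natural notions of adequacy.

- The kernel $k$ is *uniformly characteristic* for $\mathcal F$ if $\gamma_k(P_n,Q_n)\to0$ implies $\gamma_{\mathcal F}(P_n,Q_n)\to0$, for all sequences $P_n,Q_n$.
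- The distance $\gamma_{\mathcal F}$ is *Hilbert embeddable* if some map $\Phi$ into a Hilbert space, not necessarily linear, satisfies $\|\Phi(P_n)-\Phi(Q_n)\|\to0\iff\gamma_{\mathcal F}(P_n,Q_n)\to0$.

### 1.1 Contributions

Our main result is the following characterization.

**Theorem 1.** *For any class $\mathcal C$ of sets, the following are equivalent.*

1. *$\mathcal C$ has finite Littlestone dimension.*
2. *Some kernel of finite order is uniformly characteristic for $\mathcal C$.*
3. *$\mathcal C$ has finite VC dimension and $\gamma_{\mathcal C}$ is Hilbert embeddable.*

Finite VC dimension is the condition under which empirical measures converge in $\gamma_{\mathcal C}$ uniformly over all distributions. It cannot be omitted from the third statement, because $P\mapsto\sqrt P$ embeds total variation. Theorem 1 follows from Theorems 5, 9 and 12, which we describe in turn, together with the classical Theorem 16.

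#### 1.1.1 When is there a uniformly characteristic kernel?

An ordinary kernel works only if its RKHS approximates all the indicators with uniformly bounded norm (Proposition 2). This is a large-margin condition, of the kind studied by Linial and Shraibman (2009), and many Littlestone classes violate it.

In Section 3 we construct, for every Littlestone class, a uniformly characteristic kernel of order $v+1$, where $v$ is the VC dimension. We also show that order $v-1$ can fail. Thus the Littlestone dimension decides whether a kernel exists, and the VC dimension determines its worst-case order to within one.

The closest earlier work is in private learning. Littlestone classes admit globally stable learners (Alon et al., 2022) and private synthetic data (Bousquet et al., 2020; Ghazi et al., 2021a), and privacy can be converted to replicability (Bun et al., 2023). Those summaries use samples whose size grows with the desired accuracy. Our kernel has one fixed order for all accuracies. Its analysis uses the rank of Shelah (1990) and measures analogous to the good sets of Malliaris and Shelah (2014).

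#### 1.1.2 Distributions that no kernel separates

In Section 4 we show that arbitrarily long threshold patterns defeat every kernel of every order, also for real-valued classes. The argument adapts the stability of Hilbert space (Krivine and Maurey, 1981) as used by Kalton (2007), whose theorem essentially contains the non-embeddability of the Kolmogorov distance. We apply it to the maximum of Gaussian kernel distances over all bandwidths. We also determine which discrepancies admit two-sample tests that keep one bit per batch of observations.

#### 1.1.3 When is $\gamma_{\mathcal C}$ equivalent to a Hilbert space distance?

A uniformly characteristic kernel may detect differences that $\gamma_{\mathcal C}$ ignores. In Section 5 we construct an embedding that detects no others: its distance lies between a multiple of $\gamma_{\mathcal C}^6$ and $\gamma_{\mathcal C}$. Hence a VC discrepancy either has a bi-Hölder embedding with a universal exponent or has no uniform embedding at all.

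The construction adapts the nested version spaces of Ghazi et al. (2021a); see also Lyu (2025). We further show that the corresponding statement for real-valued classes is false.

### 1.2 Definitions and notation

Throughout, $M$ is an arbitrary set and $\mathscr P$ is the set of finitely supported probability measures on it. Remark 6 treats general measures. Functions in $\mathcal F$ take values in $[-1,1]$. For $\mathbf x\in M^n$, $P_{\mathbf x}$ is its empirical measure. The class $\mathcal F$ is *uniformly Glivenko–Cantelli* if $\sup_P\int\gamma_{\mathcal F}(P_{\mathbf x},P)\,dP^n(\mathbf x)\to0$.

**Ladders:** An *$\varepsilon$-ladder* of length $N$ consists of points $x_1,\dots,x_N$, functions $f_1,\dots,f_N\in\mathcal F$ and a number $t$ such that $f_j(x_i)\ge t+\varepsilon$ for $i\le j$ and $f_j(x_i)\le t$ for $i>j$.

**Littlestone dimension:** This is the supremum of the depths of complete binary trees, with internal nodes labelled by points, in which every root-to-leaf sequence of membership answers is realized by a set in $\mathcal C$ (Littlestone, 1988).

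**Rank:** Let $\mathcal A$ be a family of subsets of a set $\Omega$. Put $\operatorname{rk}\emptyset=-1$, and $\operatorname{rk}V\ge0$ for nonempty $V\subset\Omega$. For $r\ge0$, declare $\operatorname{rk}V\ge r+1$ if both $V\cap A$ and $V\setminus A$ have rank at least $r$ for some $A\in\mathcal A$. Rank is monotone under inclusion. It is the Littlestone dimension with points and sets exchanged, and $\operatorname{rk}\Omega$ is finite exactly when $\mathcal A$ has finite Littlestone dimension (Theorem 16).

**Cells and orientations:** The *sides* of $A\in\mathcal A$ are $A^1=A$ and $A^0=\Omega\setminus A$. A *cell of length $l$* is an intersection of at most $l$ sides. An *orientation* is any map $u:\mathcal A\to\{0,1\}$. It *chooses* $A^{u(A)}$ and *rejects* the other side. For $S\subset\mathcal A$, write $[u]_S=\bigcap_{A\in S}A^{u(A)}$.

By the definition of rank, for each nonempty $V$ of finite rank we can fix an orientation $w_V$ with
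$$\operatorname{rk}\big(V\setminus A^{w_V(A)}\big)<\operatorname{rk}V\qquad\text{for all }A\in\mathcal A.\tag{1}$$
In particular, $w_V$ chooses every side that contains $V$.

Quoted results are collected in Appendix A.

## 2. Kernel Embeddings of Higher Order

Higher order preserves the main statistical advantage of kernel distances. If $n\ge m$ observations are divided into batches of size $m$, averaging $\phi$ over the batches estimates $\int\phi\,dP^m$ with mean squared error at most $1/\lfloor n/m\rfloor$.

Two elementary results explain why we consider these kernels. The first describes what order one can do.

**Proposition 2.** *A kernel of order one with RKHS $\mathcal H$ is uniformly characteristic for $\mathcal F$ if and only if, for each $\varepsilon>0$, there is $B$ such that every $f\in\mathcal F$ is uniformly within $\varepsilon$ of a function $h+\mathrm{const}$ with $\|h\|_{\mathcal H}\le B$.*

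**Proof.** The condition gives $\gamma_{\mathcal F}\le2\varepsilon+B\gamma_k$. Conversely, if $k$ is uniformly characteristic, then $\gamma_{\mathcal F}\le\varepsilon+B\gamma_k$ for some $B$. By scaling, every finitely supported signed measure $\mu$ of mass zero satisfies
$$|\mu f|\le\varepsilon\|\mu\|_1+B\Big\|\int k(\cdot,x)\,d\mu(x)\Big\|_{\mathcal H}.$$
The Hahn–Banach theorem in $\ell_1(M)\oplus\mathcal H$ gives $g,h$ with $\|g\|_\infty\le\varepsilon$, $\|h\|_{\mathcal H}\le B$ and $\mu f=\mu g+\mu h$. Taking $\mu=\delta_x-\delta_y$ shows that $f-g-h$ is constant. ∎

The second shows that higher orders approximate every nonlinear embedding.

**Proposition 3.** *Let $\mathcal F$ be uniformly Glivenko–Cantelli, and let $\Phi$ be a uniformly continuous map from $(\mathscr P,\gamma_{\mathcal F})$ to a Hilbert space. Then $\Phi$ is bounded, and*
$$\sup_P\Big\|\int\Phi(P_{\mathbf x})\,dP^m(\mathbf x)-\Phi(P)\Big\|\to0\qquad(m\to\infty).$$

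**Proof.** Any segment in $\mathscr P$ can be divided into $N$ steps of length at most $2/N$, so uniform continuity gives boundedness. By Markov's inequality and uniform continuity, $\Phi(P_{\mathbf x})-\Phi(P)\to0$ in probability, uniformly in $P$. Boundedness gives convergence in mean. ∎

## 3. Conditions for Uniformly Characteristic Kernels

Table 1 summarizes the consequences of our results. In this section, the integers $v,D\ge1$ are upper bounds on the VC dimension of $\mathcal C$ and on $\operatorname{rk}M$.

| Class | Kernel of order one | Kernel of finite order | Hilbert embeddable |
|---|---|---|---|
| Singletons | Yes | Yes | Yes |
| Finite Littlestone dimension | Not in general | Yes, order $v+1$ | Yes |
| Half-lines, half-spaces, balls | No | No | No |
| Gaussian RKHS balls, all bandwidths | No | No | No |
| All subsets of an infinite set | No | No | Yes |

*Table 1: Existence of uniformly characteristic kernels and of embeddings.*

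### 3.1 Heights of orientations

Both of our constructions rest on one device. Consider a family $\mathcal A$ on $\Omega$, an integer $E\ge\operatorname{rk}\Omega$ and a nonempty $W\subset\Omega$. The *height* $h_W(u)$ of an orientation $u$ is the least $r\in\{-1,\dots,E\}$ for which some $S\subset\mathcal A$ satisfies
$$|S|\le E-r\qquad\text{and}\qquad\operatorname{rk}(W\cap[u]_S)\le r.\tag{2}$$
The value $r=E$ always qualifies. Fix a set $S_u$ satisfying (2) at $r=h_W(u)$. Then $|S_u|\le E+1$.

**Lemma 4.** *If $u\ne w$ and $h_W(u)\ge\max\{h_W(w),0\}$, then $u$ and $w$ differ on $S_w$.*

**Proof.** Suppose they agree on $S_w$, and put $r=h_W(w)$. Then $h_W(u)\le r$, so $h_W(u)=r\ge0$. Choose $A$ with $u(A)\ne w(A)$ and let $S=S_w\cup\{A\}$. The set $A$ splits $W\cap[w]_{S_w}$ into $W\cap[u]_S$ and $W\cap[w]_S$, so one of these has rank at most $r-1$. Since $|S|\le E-(r-1)$, one of the two heights is at most $r-1$, a contradiction. ∎

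### 3.2 A kernel of order $v+1$

Take $\mathcal A=\mathcal C$, $W=\Omega=M$ and $E=D$, and write $Z_u=[u]_{S_u}$. To each $\mathbf x\in M^v$ attach a list $L(\mathbf x)$ consisting of:

- the two constant orientations;
- for each $r=0,\dots,D$, the orientation $u$ of height $r$ with $x_1,\dots,x_v\in Z_u$, provided there is exactly one.

Thus $|L(\mathbf x)|\le D+3$. The list plays the role that the affine span of a tuple plays for affine subspaces.

For $0\le r\le D$, let $Y_{u,r}$ be a shortest cell $Y$ with $\operatorname{rk}Y=r$ and $w_Y=u$, or the empty set if there is none. Put $Y_{u,-1}=M$. Define a feature map on $M^v\times M$, with coordinates indexed by the pairs $(u,r)$, by
$$\phi(\mathbf x,z)_{u,r}=\frac{\mathbb 1\{u\in L(\mathbf x)\}\,\mathbb 1\{z\in Y_{u,r}\}}{D+3}.\tag{3}$$
It has at most $(D+3)(D+2)$ nonzero coordinates, so $\|\phi\|\le1$.

**Theorem 5 (Littlestone classes have uniformly characteristic kernels).** *Let $k$ be the kernel of order $v+1$ defined by (3). There is $C=C(v,D)$ such that, for all $P,Q\in\mathscr P$ and $0<\tau\le1/2$,*
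$$\gamma_k(P,Q)\le\tau^{v+1}\quad\Longrightarrow\quad\gamma_{\mathcal C}(P,Q)\le C\,\tau\log^D(1/\tau).$$

**Example 1 (Algebraic sets).** The zero sets of functions in an $s$-dimensional vector space, over any field, have $\operatorname{rk}M\le s$. Indeed, follow a splitting tree along the answers "$f(x)=0$". Each new function must be linearly independent of the earlier ones, or its other side would be empty. Theorem 5 therefore applies to hyperplanes, spheres and algebraic hypersurfaces of bounded degree.

**Remark 6 (General measures).** Suppose $\mathcal C$ is a countable Littlestone class of measurable sets. Each point $x$ defines an orientation $A\mapsto\mathbb 1_A(x)$ of nonnegative height. By Lemma 4, such an orientation $u$ is determined by its height and its restriction to $S_u$. Hence only countably many occur, and they define a countable measurable partition of $M$. Apply our constructions to the quotient and approximate in total variation. This gives a measurable kernel, and extends Theorems 5 and 12 to all probability measures on $M$.

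For uncountable $\mathcal C$, the embedding of Theorem 12 extends by continuity to all measures that are $\gamma_{\mathcal C}$-limits of finitely supported ones.

### 3.3 The order must grow with the VC dimension

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$, and let $\mathcal C_v$ consist of the graphs in $\mathbb K^2$ of polynomials of degree less than $v$. By interpolation, its VC dimension is $v$. By Example 1, its Littlestone dimension is finite.

**Theorem 7.** *For every kernel $k$ of order $m$ on $\mathbb K^2$, every $\varepsilon\in(0,1]$ and every $\delta>0$, there are $P,Q\in\mathscr P$ with*
$$\gamma_{\mathcal C_v}(P,Q)\ge\frac\varepsilon2\qquad\text{and}\qquad\gamma_k(P,Q)\le2\binom mv\varepsilon^v+\delta.$$
*Thus no kernel of order less than $v$ is uniformly characteristic for $\mathcal C_v$. At any order, an inequality $\gamma_{\mathcal C_v}\le C\gamma_k^\theta$ requires $\theta\le1/v$.*

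### 3.4 Proofs

We first show that $v$ observations identify an orientation exactly, with probability bounded below, when their law is concentrated on its chosen sides.

**Lemma 8.** *There are $\eta,c\in(0,1)$, depending only on $v$ and $D$, with the following property. If $R\in\mathscr P$ gives mass at most $\eta$ to every side rejected by $u$, then $R^v\{\mathbf x:u\in L(\mathbf x)\}\ge c$.*

**Proof.** We may assume that $u$ is not constant, so there are $A_0,A_1\in\mathcal C$ with $u(A_b)=b$. By Ramsey's theorem, fix $N$ such that every two-colouring of the $v$-subsets of $\{1,\dots,N\}$ has a monochromatic set of size $2v+1$. Draw $X_1,\dots,X_N$ independently from $R$.

Call a $v$-set $I$ of indices *caught* if some rejected side contains all the points $X_I=(X_i)_{i\in I}$. In that case select such a side $B_I$ as a function of $X_I$ alone. Let $G$ be the event that both of the following hold:

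- all $N$ points lie in $Z_u\cap A_0^0\cap A_1^1$;
- no selected side $B_I$ contains an $X_j$ with $j\notin I$.

By independence and a union bound, $G$ fails with probability at most $N\big(D+3+\binom Nv\big)\eta$. Choose $\eta$ to make this $1/2$.

We claim that on $G$ some $I$ is not caught. Otherwise, colour $I$ by the superscript $b$ in $B_I=A^b$. Take a monochromatic set $J$ of size $2v+1$, of colour $b$, and a subset $J_0$ of size $v+1$. Every proper subset of $J_0$ extends to a $v$-set $I$ using indices from $J\setminus J_0$, and is then cut out of $J_0$ by $B_I$. The whole of $J_0$ is cut out by $A_b^b$. So $\{A^b:A\in\mathcal C\}$, and hence $\mathcal C$, shatters $v+1$ points. This is impossible.

On $G$, let $I$ be uncaught. The points $X_I$ lie in $Z_u$, so $u$ has nonnegative height. If $w\ne u$ has the same height, Lemma 4 shows that $Z_w$ lies in a side rejected by $u$. It therefore does not contain all of $X_I$. Hence $u\in L(X_I)$. A union bound over $I$ proves the lemma with $c=1/\big(2\binom Nv\big)$. ∎

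**Proof of Theorem 5.** Put $\mu=P-Q$, $a_u=P^v\{u\in L(\mathbf x)\}$ and $b_u=Q^v\{u\in L(\mathbf x)\}$. The coordinates $(u,r)$ and $(u,-1)$ of the embeddings show that
$$|a_uP(Y_{u,r})-b_uQ(Y_{u,r})|\quad\text{and}\quad|a_u-b_u|$$
are at most $(D+3)\tau^{v+1}$. Consequently,
$$\max(a_u,b_u)\,|\mu(Y_{u,r})|\le2(D+3)\tau^{v+1}.\tag{4}$$

Let $\Delta_r(l)$ be the supremum of $|\mu(Z)|$ over cells of length $l$ and rank at most $r$. Then $\Delta_{-1}=0$. Put $T=\lceil\eta^{-1}\log(1/\tau)\rceil$ and $C_0=2(D+3)/c$. We claim that
$$\Delta_r(l)\le C_0\tau+2l\,\Delta_{r-1}(2l)\qquad(0\le r\le D,\ l\ge T).\tag{5}$$

The right side is nondecreasing in $r$, so it suffices to consider a cell $Z$ of length $l$ and rank exactly $r$. Exchanging $P$ and $Q$ if necessary, assume $\mu(Z)\ge0$. Let $u=w_Z$ and $V_0=Z$. As long as $P(V_i)\ge\tau$ and some $A$ satisfies
$$P(V_i\setminus A^{u(A)})>\eta P(V_i),$$
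set $V_{i+1}=V_i\cap A^{u(A)}$. Each step multiplies the mass by less than $1-\eta$, so the process stops at some $t\le T$.

*Case 1: $P(V_t)<\tau$.* Each $V_i\setminus V_{i+1}$ is a cell of length $l+T\le2l$, and has rank less than $r$ by (1). Therefore $\mu(Z)\le\tau+T\Delta_{r-1}(2l)$.

*Case 2: $P(V_t)\ge\tau$.* The conditional law $R=P(\cdot\mid V_t)$ satisfies the hypothesis of Lemma 8. Since $P\ge\tau R$, we have $a_u\ge c\tau^v$. With $Y=Y_{u,r}$, inequality (4) gives $|\mu(Y)|\le C_0\tau$.

The cell $Z$ is a candidate in the definition of $Y$. Hence $Y=B_1\cap\dots\cap B_s$ with $s\le l$, and each side $B_i$ is chosen by $w_Y=u$. The set $Z\setminus Y$ is the disjoint union of the cells
$$(Z\cap B_1\cap\dots\cap B_{i-1})\setminus B_i,\qquad i\le s.$$
These have length $2l$, and rank less than $r$ by (1) applied to $Z$. The same argument, with $Y$ and $Z$ exchanged, decomposes $Y\setminus Z$. Thus $|\mu(Z)-\mu(Y)|\le2l\Delta_{r-1}(2l)$. This proves (5).

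Every $A\in\mathcal C$ is a cell of length $T$ and rank at most $D$. Iterating (5) gives
$$\gamma_{\mathcal C}(P,Q)\le\Delta_D(T)\le C_0\tau\sum_{j=0}^D2^{j(j+1)/2}\,T^j\le C\tau\log^D(1/\tau).\qquad∎$$

**Proof of Theorem 7.** Let $q$ be a power of $2$. Let $p$ be uniform in the space $V$ of polynomials of degree less than $v$ over $\mathbb F_q$, and let $R_p$ be uniform on $\{(t,p(t)):t\in\mathbb F_q\}$. We claim that, for $j<v$ and any Hilbert-valued $\psi$ on $(\mathbb K^2)^j$ with $\|\psi\|\le1$,
$$G(p)=\int\psi\,dR_p^j\quad\text{satisfies}\quad\mathbb E\|G(p)-\mathbb EG\|^2\le j/q.\tag{6}$$

Write $G=\mathbb E_{\mathbf t}G_{\mathbf t}$, where $\mathbf t$ is uniform in $\mathbb F_q^j$ and $G_{\mathbf t}(p)=\psi\big((t_i,p(t_i))_{i\le j}\big)$. The characters of $V$ are indexed by its $\mathbb F_q$-linear functionals $\ell$. The Fourier coefficient $\widehat G_{\mathbf t}(\ell)$ vanishes unless $\ell$ annihilates all polynomials in $V$ that vanish at $t_1,\dots,t_j$.

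If $\ell\ne0$, choose $0\le a\le v-1-j$ such that $\ell(X^a),\dots,\ell(X^{a+j})$ are not all zero. Then $\ell\big(X^a\prod_i(X-t_i)\big)$ is a nonzero polynomial in $\mathbf t$ of degree at most $j$. By the Schwartz–Zippel lemma, it vanishes with probability at most $j/q$. Cauchy–Schwarz gives
$$\|\widehat G(\ell)\|^2\le\frac jq\,\mathbb E_{\mathbf t}\|\widehat G_{\mathbf t}(\ell)\|^2.$$
Summing over $\ell\neq0$ and using Parseval's identity proves (6).

Now fix a point $o$ and let $P_p=(1-\varepsilon)\delta_o+\varepsilon R_p$. Expand $\int\phi\,dP_p^m$ as a convex combination of $2^m$ integrals. Those with at least $v$ factors $R_p$ have total weight at most $\binom mv\varepsilon^v$. By (6), the weighted sum of the others has variance at most $v/q$. So its values at some $p\ne p'$ differ by at most $2\sqrt{v/q}$.

The graph of $p$ shows that $\gamma_{\mathcal C_v}(P_p,P_{p'})\ge\varepsilon(1-v/q)$. Taking $q$ large completes the proof. ∎

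## 4. Dissimilar Distributions That No Kernel Separates

We now turn to necessity. In this section the class may be real-valued.

**Theorem 9 (Ladders defeat all kernels).** *Suppose that, for some $\varepsilon>0$, $\mathcal F$ has $\varepsilon$-ladders of every length. Then every kernel $k$ of finite order satisfies*
$$\inf\{\gamma_k(P,Q):\gamma_{\mathcal F}(P,Q)\ge\varepsilon\}=0.$$
*If $\mathcal F$ is also uniformly Glivenko–Cantelli, then $\gamma_{\mathcal F}$ is not Hilbert embeddable.*

**Proof.** Let $k$ have order $m$. Averaging $\phi$ over permutations of its arguments does not change $\gamma_k$, so assume that $\phi$ is symmetric. Let $(x_i^N)_{i\le N}$ be the points of a ladder of length $N$. Along a diagonal subsequence, the limits
$$\kappa(\mathbf i,\mathbf j)=\lim_Nk(x^N_{\mathbf i},x^N_{\mathbf j}),\qquad\mathbf i,\mathbf j\in\mathbb N^m,$$
all exist. They define a kernel of order $m$ on $\mathbb N$, with a symmetric feature map $\psi$. Fix a free ultrafilter on $\mathbb N$ and take weak limits along it to define
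$$w=\lim_{i_1}\cdots\lim_{i_m}\psi(i_1,\dots,i_m).$$

For $i_1<\dots<i_{2n}$, let $G(i_1,\dots,i_{2n})$ be the value of $\gamma_\kappa^2$ between the uniform laws on the first $n$ and the last $n$ indices. It is a combination, with coefficients $1,1,-2$, of three averages of terms $\langle\psi(i_{\mathbf a}),\psi(i_{\mathbf b})\rangle$, where $\mathbf a,\mathbf b\in\{1,\dots,2n\}^m$.

Apply $\lim_{i_1}\cdots\lim_{i_{2n}}$. If the $2m$ entries of $\mathbf a,\mathbf b$ are distinct, each limit acts on at most one of the two vectors. By symmetry of $\psi$ and separate weak continuity of the inner product, the term tends to $\|w\|^2$. In each average the other terms have proportion at most $2m^2/n$, and differ from $\|w\|^2$ by at most $2$. So the iterated limit of $G$ is at most $16m^2/n$.

Hence there are $i_1<\dots<i_{2n}\le N$ for which the corresponding uniform laws $P,Q$ on the ladder satisfy $\gamma_k^2(P,Q)\le17m^2/n$. The ladder function $f_{i_n}$ gives $\gamma_{\mathcal F}(P,Q)\ge\varepsilon$. As $n$ is arbitrary, the first assertion follows.

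If $\Phi$ were an embedding, some $\delta>0$ would satisfy $\|\Phi(P)-\Phi(Q)\|\ge3\delta$ whenever $\gamma_{\mathcal F}(P,Q)\ge\varepsilon$. By Proposition 3, a bounded feature map of finite order would separate all these pairs by $\delta$. After rescaling, this contradicts the first assertion. ∎

**Corollary 10.** *On $\mathbb R^d$, none of the following has a uniformly characteristic kernel of finite order or is Hilbert embeddable: the Kolmogorov distance, the discrepancies of half-spaces and of balls, and $\sup_{\sigma>0}\gamma_{k_\sigma}$ with $k_\sigma(x,y)=e^{-\sigma\|x-y\|^2}$.*

**Proof.** All four classes are uniformly Glivenko–Cantelli by Theorem 17. The first three contain thresholds along a line. For the last, take $\|x_i\|=4^i$ and $f_j=k_{\sigma_j}(\cdot,0)$ with $\sigma_j=4^{-2j-1}$. These functions have unit RKHS norm, and $f_j(x_i)\ge e^{-1/4}$ for $i\le j$, while $f_j(x_i)\le e^{-4}$ for $i>j$. ∎

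So the maximization over bandwidths proposed by Sriperumbudur et al. (2010, Section 6) cannot be absorbed into a single kernel, even one of higher order.

The dichotomy also has a meaning for testing. In a *one-bit test*, each of $P$ and $Q$ supplies $N$ batches of $m$ observations. Each batch is separately reduced to one bit, using private randomness and a shared random seed. From the seed and the $2N$ bits, the test must distinguish $P=Q$ from $\gamma_{\mathcal C}(P,Q)\ge\varepsilon$ with error probability at most $1/3$.

**Corollary 11.** *If $\mathcal C$ has finite Littlestone dimension, a one-bit test exists for every $\varepsilon\in(0,1]$, with $m=v+1$ and $N\le C\varepsilon^{-2v-2}\log^C(e/\varepsilon)$, where $C=C(v,D)$. Otherwise no finite $m$ and $N$ suffice, even for $\varepsilon=1$.*

**Proof.** By Theorem 5, the alternative implies $\gamma_k\ge g:=\big(c'\varepsilon/\log^D(e/\varepsilon)\big)^{v+1}$, where $c'=c'(v,D)>0$. Give the coordinates of (3) independent random signs $\xi$, and put $f=\langle\xi,\phi\rangle/(D+3)\in[-1,1]$. Let each batch send a bit with mean $(1+f)/2$.

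By the Paley–Zygmund inequality, with probability at least $1/12$ over $\xi$, the mean bits under $P$ and $Q$ differ by at least $g/(3(D+3))$. Use a sufficiently large constant number of independent sign vectors, and compare empirical means over $O(D^2g^{-2})$ batches for each.

Conversely, given a test, let $f_i(\mathbf x)$ be the probability, given the seed, that the $i$th batch of the second sample sends $1$. Define $k=N^{-1}\sum_i\mathbb E[f_i\otimes f_i]$. The rejection probabilities under $(P,P)$ and $(P,Q)$ differ by at most
$$\sum_i\mathbb E|P^mf_i-Q^mf_i|\le N\gamma_k(P,Q).$$
Hence $\gamma_k\ge1/(3N)$ on the alternative. By Theorems 9 and 16, the Littlestone dimension is finite. ∎

## 5. Hilbert Space Embedding of the Discrepancy

It remains to construct an embedding whose distance is also bounded above by $\gamma_{\mathcal C}$. As before, $v,D\ge1$ bound the VC dimension and the rank.

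**Theorem 12 (Bi-Hölder embedding).** *There is a universal $c>0$ such that every Littlestone class admits a map $\Phi$ from $\mathscr P$ into a Hilbert space with*
$$\frac{c}{(vD)^3}\,\gamma_{\mathcal C}(P,Q)^6\le\|\Phi(P)-\Phi(Q)\|\le\gamma_{\mathcal C}(P,Q)\qquad\text{for all }P,Q\in\mathscr P.$$

By Proposition 3, $\Phi$ is a uniform limit of kernel mean embeddings of increasing order.

In view of Theorem 9, one might expect ladders to be the only obstruction for real-valued classes too. They are not.

**Proposition 13.** *There is a uniformly Glivenko–Cantelli class $\mathcal F$ whose $\varepsilon$-ladders have bounded length for each $\varepsilon>0$, but for which $\gamma_{\mathcal F}$ is not Hilbert embeddable.*

### 5.1 Proofs

We attach to each $P$ the set of samples that approximate it, and extract from that set a short list of orientations. Nearby measures will share an entry of their lists, and distant ones will not.

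In the setting of Section 3.1, let $H(W)=\max_uh_W(u)$, and let $\Lambda(W)$ be the set of maximizers. The counting argument below resembles the use of teaching sets by Hegedűs (1995).

**Lemma 14.** *For nonempty $W\subset W'\subset\Omega$, the following hold.*

1. *$0\le H(W)\le H(W')\le E$. If $H(W)=H(W')$, then $\Lambda(W)\subset\Lambda(W')$.*
2. *Every side chosen by an orientation in $\Lambda(W)$ meets $W$.*
3. *$1\le|\Lambda(W)|\le(E+2)^E$.*

**Proof.** An orientation $u$ has nonnegative height exactly when $W\cap[u]_S\ne\emptyset$ for all $|S|\le E+1$. This holds for the orientation of any point of $W$. Also $h_W\le h_{W'}$, by monotonicity of rank. These facts give the first two statements.

For the third, let $u\in\Lambda(W)$ and $V_0=W$. Given a nonempty $V_j$, put $w=w_{V_j}$, and stop if $u=w$. Otherwise Lemma 4 gives $A\in S_w$ with $u(A)\ne w(A)$. Set
$$V_{j+1}=V_j\cap A^{u(A)}=V_j\setminus A^{w(A)}.$$
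By (1), $\operatorname{rk}V_j\le E-j$. On the other hand, $V_j$ is nonempty for $j\le E+1$, because $h_W(u)\ge0$. So the process stops at some $j\le E$.

Given $V_j$, there are at most $|S_w|\le E+1$ possibilities for $V_{j+1}$, whatever $u$ is. The final set determines $u$. Hence $|\Lambda(W)|\le\sum_{j=0}^E(E+1)^j\le(E+2)^E$. ∎

The next lemma is a version of the closure bound of Ghazi et al. (2021b).

**Lemma 15.** *Let $\Omega=M^n$, and let $\mathcal A$ consist of the sets $\{\mathbf x:P_{\mathbf x}(A)\ge t\}$ with $A\in\mathcal C$ and $t\in\mathbb R$. Then $\operatorname{rk}\Omega\le CDn\log(2Dn)$ for a universal $C$.*

**Proof.** Suppose $\operatorname{rk}\Omega\ge s$. Then there is a complete binary tree of depth $s$ with internal nodes labelled by pairs $(A,t)$, and with a tuple $\mathbf x$ at each leaf that is consistent with its path.

Follow the path to a leaf. For each $i\le n$, keep the set $V\subset M$ of points that agree with $x_i$ on the sets $A$ seen so far. Predict that $x_i$ lies on the side of the next set chosen by $w_V$. By (1), this makes at most $D$ mistakes.

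The $n$ sets of mistake times determine, successively, all the answers along the path, and hence the leaf. So $2^s\le(s+1)^{Dn}$, which gives the bound. ∎

**Proof of Theorem 12.** Write $\gamma=\gamma_{\mathcal C}$, and let $C$ denote universal constants. Fix $\varepsilon\in(0,1]$. By Theorem 17, there is $n\le Cv/\varepsilon^2$ such that each $P$ is within $\varepsilon$ of some $P_{\mathbf x}$ with $\mathbf x\in M^n$. Use the family $\mathcal A$ of Lemma 15, and let $E\ge1$ be its rank bound rounded up. Put
$$\delta=\frac{\varepsilon}{2E+2},\qquad K=(2E+2)(E+2)^E.$$

*Step 1: a cover of $\mathscr P$.* For $0\le j\le2E+2$, define the nonempty sets
$$W_j(P)=\{\mathbf x\in M^n:\gamma(P_{\mathbf x},P)\le\varepsilon+j\delta\}.$$
For an orientation $u$ of $\mathcal A$, let $U_u$ be the set of $P$ such that $u\in\Lambda(W_j(P))$ for some $j\le2E+1$. These sets have three properties.

(a) *Each $P$ lies in at most $K$ of them.* This is the third statement of Lemma 14.

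(b) *Each ball of radius $\delta$ lies in one of them.* The $E+2$ numbers $H(W_{2i}(P))$ are nondecreasing in $i$ and belong to $\{0,\dots,E\}$. So $H(W_{2i}(P))=H(W_{2i+2}(P))$ for some $i\le E$. If $\gamma(P,Q)\le\delta$, then
$$W_{2i}(P)\subset W_{2i+1}(Q)\subset W_{2i+2}(P).$$
All three sets therefore have the same value of $H$, and $\Lambda(W_{2i}(P))\subset\Lambda(W_{2i+1}(Q))$. Thus the ball lies in $U_u$ for any $u\in\Lambda(W_{2i}(P))$.

(c) *Each has diameter at most $4\varepsilon$.* Suppose $P(A)-Q(A)>4\varepsilon$, and let $t=(P(A)+Q(A))/2$. All the sets $W_j(P)$ lie in $\{\mathbf x:P_{\mathbf x}(A)\ge t\}$, and all the sets $W_j(Q)$ lie in its complement. By the second statement of Lemma 14, no $U_u$ contains both $P$ and $Q$.

*Step 2: an embedding at one scale.* We use a partition of unity, as is standard in coarse geometry (see Dadarlat and Guentner, 2003). Define
$$\psi_u(P)=\min\Big\{1,\ \delta^{-1}\inf_{Q\notin U_u}\gamma(P,Q)\Big\}.$$
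Each $\psi_u$ is $\delta^{-1}$-Lipschitz. At each $P$, at most $K$ of these functions are nonzero, and at least one equals $1$.

Let $p=\log K>1$ and $a(P)=(\psi_u(P)^p)_u$. Its $\ell_2$ norm is at least $1$, so Hölder's inequality gives
$$\sum_u\psi_u(P)^{2p-2}\le K^{1/p}\|a(P)\|^{2-2/p}\le e\|a(P)\|^2.$$
Since $|s^p-t^p|\le p|s-t|(s^{p-1}+t^{p-1})$ for $s,t\ge0$, it follows that
$$\|a(P)-a(Q)\|\le\frac{2\sqrt e\,p}{\delta}\,\gamma(P,Q)\max\{\|a(P)\|,\|a(Q)\|\}.$$
The unit vector $\Psi_\varepsilon(P)=a(P)/\|a(P)\|$ therefore has Lipschitz constant at most
$$\frac{4\sqrt e\,p}{\delta}\le\frac{CE^2\log(E+2)}{\varepsilon}\le C(vD)^3\varepsilon^{-5}\log^3(2/\varepsilon).\tag{7}$$
By (c), $\Psi_\varepsilon(P)$ and $\Psi_\varepsilon(Q)$ are orthogonal whenever $\gamma(P,Q)>4\varepsilon$.

*Step 3: all scales.* Define
$$\Phi=\frac{c_0}{(vD)^3}\bigoplus_{j\ge0}2^{-6j}\,\Psi_{2^{-j}}.$$
By (7) and the convergence of $\sum_j4^{-j}(j+1)^6$, this map is $1$-Lipschitz for a small universal $c_0$. If $\gamma(P,Q)>0$, choose $j$ with $\gamma(P,Q)/8\le2^{-j}<\gamma(P,Q)/4$. The $j$th component alone gives
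$$\|\Phi(P)-\Phi(Q)\|\ge\frac{\sqrt2\,c_0}{(vD)^3}\Big(\frac{\gamma(P,Q)}8\Big)^6.\qquad∎$$

**Proof of Proposition 13.** Let $G_j$ be the graphs of Theorem 19, and put $R_j=\lfloor\operatorname{girth}(G_j)/10\rfloor$. We may assume $R_j\ge1$. Let $M$ be the disjoint union of their vertex sets. Define the metric $\rho=\min\{1,d/R_j\}$ within $G_j$, where $d$ is graph distance, and $\rho=1$ between different graphs. Take $\mathcal F=\{\rho(a,\cdot):a\in M\}$. Then $\gamma_{\mathcal F}(\delta_x,\delta_y)=\rho(x,y)$.

*There is no embedding.* We use the expander argument of Linial et al. (1995). Suppose $\Phi$ is uniformly continuous. Edges have $\rho$-length $1/R_j\to0$, so the lengths of their images tend to zero uniformly. By Theorem 19, the average of $\|\Phi(\delta_x)-\Phi(\delta_y)\|^2$ over all pairs in $G_j$ tends to zero. A ball of radius $R_j$ is a tree, and most of its vertices lie on its boundary. So at least half of all pairs have $\rho(x,y)=1$, and $\Phi$ is not an embedding.

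*Ladders are bounded.* Consider an $\varepsilon$-ladder of length $N$ with $f_j=\rho(a_j,\cdot)$. For $i>j$ we have $\rho(a_j,x_i)\le t<1$. Thus all $a_i,x_i$ with $1<i<N$ lie in one graph, within distance $2R$ of $a_1$, where $R$ is the scale of that graph. Since the girth is at least $10R$, this ball is an isometrically embedded tree.

Let $\xi_x$ be $R^{-1/2}$ times the indicator of the edges on the path from $a_1$ to $x$. Then $\|\xi_x\|^2\le2$, and
$$d(a,x)/R=\|\xi_a-\xi_x\|^2=\big\langle(\|\xi_a\|^2,1,-2\xi_a),\ (1,\|\xi_x\|^2,\xi_x)\big\rangle.$$
The two vectors have norms at most $\sqrt{13}$ and $\sqrt7$. We obtain an $\varepsilon/10$-ladder of length $N-2$ for the linear functionals of norm at most one on the unit ball of $\ell_2$. The metric of that class is $\gamma_k$ for the linear kernel, so Theorem 9 bounds $N$ in terms of $\varepsilon$.

Finally, a set shattered as in Theorem 18 contains a ladder of the same size. Hence $\mathcal F$ is uniformly Glivenko–Cantelli. ∎

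## 6. Conclusion and Discussion

A kernel distance of finite order can uniformly certify agreement on a class of events exactly when the class has finite Littlestone dimension. Among VC classes, the same condition decides whether the discrepancy has a Hilbert space embedding of any kind. Both qualitative properties automatically come with polynomial bounds.

The results concern existence, and we make no claim about efficient evaluation of the kernels. The constant in Theorem 5 involves a Ramsey number. The worst-case order is $v$ or $v+1$, and we have not determined which. The exponent in Theorem 12 has not been optimized.

For real-valued classes we do not have a characterization. Theorem 9 gives a necessary condition, and Proposition 13 shows that it is not sufficient for embeddability. We do not know whether it suffices for control by kernels whose order may depend on the accuracy.

## Appendix A. Supplementary Results

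**Theorem 16** (Shelah, 1990; see Alon et al., 2022). *A class of sets has finite Littlestone dimension if and only if its $1$-ladders have bounded length.*

Exchanging points and sets and reversing the indices turns a ladder into a ladder. So these conditions are also equivalent to finite rank. They imply finite VC dimension, since a shattered set contains a ladder.

**Theorem 17.** *(i) (Vershynin, 2018, Theorem 8.3.23.) If $\mathcal C$ has VC dimension at most $v\ge1$, then $\int\gamma_{\mathcal C}(P_{\mathbf x},P)\,dP^n\le C\sqrt{v/n}$ for a universal $C$.*

*(ii) (Sriperumbudur et al., 2009.) The union over $\sigma>0$ of the RKHS unit balls of the kernels $e^{-\sigma\|x-y\|^2}$ on $\mathbb R^d$ is uniformly Glivenko–Cantelli.*

**Theorem 18** (Alon et al., 1997). *Call a finite set $S$ $\varepsilon$-shattered if there is $t$ such that, for every $S'\subset S$, some $f\in\mathcal F$ is at least $t+\varepsilon$ on $S'$ and at most $t$ on $S\setminus S'$. If $\varepsilon$-shattered sets have bounded size for each $\varepsilon>0$, then $\mathcal F$ is uniformly Glivenko–Cantelli.*

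**Theorem 19** (Lubotzky et al., 1988). *There are finite connected $6$-regular graphs with girth tending to infinity and second largest adjacency eigenvalue at most $2\sqrt5$. Consequently, for any Hilbert-valued map $g$ on the vertices, the average of $\|g(x)-g(y)\|^2$ over all pairs is at most $6/(6-2\sqrt5)$ times its average over edges.*
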